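\documentclass[11pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,enumerate,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}

\title{Exact Worst-Case Average Code Length of Stream rANS and Its Second-Order Evaluation for Almost All Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the stream rANS (range variant of Asymmetric Numeral Systems) whose symbol frequencies sum to $N$ and whose smallest state is $KN$. Its average code length is known to exceed the cross entropy by at most $(\lg e)/K$ bits per symbol. For every $K$ and every digit size, this paper determines the exact supremum of this loss over all finite alphabets, tables and memoryless sources, as a function of a one-sided distance between the source and the table. When that distance is zero, which can be arranged for any known source by sorting the alphabet, the supremum is an explicit constant not exceeding $(\lg e)/(8K^2)$. The upper bound also holds for sources with memory and adaptive tables. For almost every memoryless source, and tables whose relative frequencies are within $O(1/K)$ of it, we evaluate the average code length in closed form up to $o(1/K^2)$. Finally, for a fixed alphabet and digit size, we show that the worst-case redundancy with the best table has order $1/N+1/K^2$.
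\end{abstract}

\section{Introduction}

An arithmetic coder processes a data sequence $s^T=s_1s_2\cdots s_T$ from its first symbol and keeps an interval. The Asymmetric Numeral Systems (ANS) of Duda \cite{duda2009}\cite{duda2013} start from the last symbol and keep one integer. In the range variant (rANS), this integer is updated by arithmetic on frequencies $N_s$ whose sum is $N=2^R$. The stream rANS holds the integer in an $r_a$-bit register and moves $r_b$ bits at a time to a stack. Its accuracy is governed by
\begin{align*}
K=2^{r_a-r_b-R}.
\end{align*}

For an i.i.d.\ source $p$ and $q(s)=N_s/N$, Yamamoto and Iwata \cite[Section 4.2]{YI2024} proved that the average code length per symbol is less than
\begin{align}
H(p)+D(p\|q)+\frac{\lg e}{K}+\frac{r_a-r_b}{T}. \label{old}
\end{align}
The earlier bound of Townsend \cite{Townsend}, which allows sources with memory, and the bound of Kosolobov \cite{Kosolobov} for his fixed-accuracy rANS also have a loss of order $1/K$. For the tabled ANS, bounds inversely proportional to the number of states are given in \cite{Kosolobov}\cite{YI2026}.

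A quadratic loss was predicted by Duda \cite{duda2013}, from an approximation by the relative entropy between $p$ and the symbol frequencies in an initial segment of the table. Steiner, De Vita and Bezati \cite{SDB} bounded that relative entropy for their tables, but evaluated stream coding experimentally. For the stream rANS, we know of no published bound of smaller order than $1/K$.

In this paper, we replace the third term of \eqref{old} by its best possible value. Let $\prec$ be the order in which the table lists the symbols, and define
\begin{align}
\kappa(p,q)&=\max_{s}\sum_{\hat s\prec s}\bigl(q(\hat s)-p(\hat s)\bigr)\in[0,1), \label{kappa}\\
\Psi_K(\kappa)&=\max_{\kappa\le\theta\le1}\left[\lg\left(1+\frac{\theta}{K}\right)-(\theta-\kappa)\lg\left(1+\frac1K\right)\right]. \label{Psi}
\end{align}
The results are as follows.
\begin{enumerate}[1.]
\item The term $(\lg e)/K$ can be replaced by $\Psi_K(\kappa(p,q))$, which is always smaller, and a corresponding bound holds for sources with memory (Theorem \ref{th1}). If $p=q$, or if the alphabet is sorted by decreasing $p(s)/q(s)$, the new term is $\Psi_K(0)\le(\lg e)/(8K^2)$.
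\item For every $K$, $r_b$ and $\kappa$, the value $\Psi_K(\kappa)$ is the exact supremum of the loss when the alphabet size and $R$ are unrestricted (Theorem \ref{th2}).
\item For almost every i.i.d.\ source and $q=p+O(1/K)$, the loss has an explicit expansion with error $o(1/K^2)$ (Theorem \ref{th3}).
\item For a fixed alphabet and fixed $r_b$, with $R$ chosen before the i.i.d.\ source and the table after it, the best worst-case redundancy has order $2^{-2(r_a-r_b)/3}$ (Theorem \ref{th4}). Bound \eqref{old} gives only the order $2^{-(r_a-r_b)/2}$.
\end{enumerate}

Our starting point is a recursion that runs in forward order and determines the code length up to a constant. Passing to it is an instance of the duality of monotone Markov chains \cite{Siegmund}. The recursion has the form of the range update of a finite-precision arithmetic coder, a subject studied in, e.g., \cite{HV}\cite{SM}. For $K=1$ and $r_b=1$, it is essentially the piecewise integer mapping of Stuiver and Moffat \cite{SM}, who bounded the expected loss of their arithmetic coder by $\Psi_1(0)\approx0.0861$. The same constant appears in Gallager's bound for Huffman codes \cite{Gallager}.

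Section 2 describes the coder and the forward recursion. Section 3 treats the worst case, Section 4 a fixed source, and Section 5 the choice of $R$.

The alphabet $\mathcal S$ has $m\ge2$ symbols. Unless stated otherwise, the source is i.i.d.\ with $p(s)>0$ for all $s$. We write $\lg$ for $\log_2$, $H(p)$ for the entropy and $D(p\|q)$ for the relative entropy, both in bits. The fractional part of $y$ is $\{y\}$.

\section{Stream rANS}

\subsection{Encoding and decoding procedures of stream rANS \cite{Townsend}\cite{YI2024}}

Put $b=2^{r_b}$ with $r_b\ge1$. We allow $K=1$. A \emph{table} consists of positive integers $N_s$ with sum $N$ and a total order $\prec$ on $\mathcal S$. Let $d_s=\sum_{\hat s\prec s}N_{\hat s}$. The states are the integers $x$ with $KN\le x<bKN$.

\medskip\noindent\textbf{A. Definition of encoding function}\\
For $KN_s\le y<bKN_s$, let $C(s,y)=N\lfloor y/N_s\rfloor+d_s+(y\bmod N_s)$.

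\medskip\noindent\textbf{B. Definition of decoding function}\\
The inverse $C^{-1}(x)=(s,y)$ is determined by $d_s\le(x\bmod N)<d_s+N_s$ and $y=N_s\lfloor x/N\rfloor+(x\bmod N)-d_s$.

\medskip\noindent\textbf{C. Encoding algorithm}
\begin{enumerate}[a.]
\item Start from $x_T=KN$ and an empty stack.
\item For $t=T,\dots,1$, set $y\leftarrow x_t$. While $y\ge bKN_{s_t}$, push the digit $y\bmod b$ and set $y\leftarrow\lfloor y/b\rfloor$. Then set $x_{t-1}\leftarrow C(s_t,y)$.
\item Output $x_0$ and the stack.
\end{enumerate}

\noindent\textbf{D. Decoding algorithm}
\begin{enumerate}[a.]
\item For $t=1,\dots,T$, set $(s_t,y)\leftarrow C^{-1}(x_{t-1})$. While $y<KN$, pop a digit $c$ and set $y\leftarrow by+c$. Then set $x_t\leftarrow y$.
\item Output $s^T$.
\end{enumerate}

If the encoder ends with $J$ digits on the stack, the codeword has $l(s^T)=r_a+r_bJ$ bits. We write $L_T=\E[l(s^T)]/T$ and $L=\lim_{T\to\infty}L_T$. The limit is shown to exist below.

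\begin{remark}
Bound \eqref{old} charges $\lg x_0$ bits for $x_0$. With the $r_a$ bits charged here, its last term becomes $r_a/T$, as in \cite{Townsend}.
\end{remark}

\subsection{Code length of stream rANS}

For $0\le\theta\le1$, define
\begin{align*}
\phi_s(\theta)=\min\left\{1,\max\left\{0,\frac{N\theta-d_s}{N_s}\right\}\right\}.
\end{align*}
Then $\sum_sq(s)\phi_s(\theta)=\theta$, and at most one symbol has $0<\phi_s(\theta)<1$. Every real $\lambda>0$ is uniquely of the form $b^j(n+\theta)$, where $j$ and $n$ are integers, $K\le n<bK$ and $0\le\theta<1$. Put
\begin{align}
f_s(\lambda)=b^jq(s)\bigl(n+\phi_s(\theta)\bigr). \label{f}
\end{align}
Each $f_s$ is continuous and nondecreasing, and
\begin{align}
f_s(b\lambda)=bf_s(\lambda),\qquad \sum_sf_s(\lambda)=\lambda. \label{fprop}
\end{align}
For a word $w=s_1\cdots s_t$, let $f_w=f_{s_t}\circ\cdots\circ f_{s_1}$.

We first show that $f_s$ undoes the encoding of $s$. Suppose that the stack has $J_t$ digits when $x_t$ is produced. Let $\xi_t\in[0,1)$ be the base-$b$ fraction formed by these digits, top first, and put $\lambda_t=b^{J_t}(x_t+\xi_t)/N$. A push only moves the radix point, so the value $y$ used to encode $s=s_t$ satisfies $\lambda_t=b^{J_{t-1}}(y+\xi_{t-1})/N$. Writing $y=N_sn+i$ with $0\le i<N_s$, we have
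\begin{align*}
\lambda_{t-1}=b^{J_{t-1}}\left(n+\frac{d_s+i+\xi_{t-1}}{N}\right),\qquad
f_s(\lambda_{t-1})=b^{J_{t-1}}\frac{N_sn+i+\xi_{t-1}}{N}=\lambda_t.
\end{align*}
Thus $f_{s^T}(\lambda_0)=\lambda_T=K$. Since $b^JK\le\lambda_0<b^{J+1}K$, monotonicity gives
\begin{align}
b^J\le\frac{K}{f_{s^T}(K)}\le b^{J+1}. \label{sandwich}
\end{align}
For any $z\in[K,bK)$, we have $f_{s^T}(K)\le f_{s^T}(z)\le bf_{s^T}(K)$, and hence $b^{J-1}\le z/f_{s^T}(z)\le b^{J+2}$.

Given $z_0\in[K,bK)$, define the \emph{forward recursion} by letting $z_t$ be the number in $[K,bK)$ that equals $f_{s_t}(z_{t-1})$ times a power of $b$. For $z=n+\theta$, put
\begin{align}
q_z(s)=\frac{f_s(z)}{z},\qquad
\varepsilon(s,z)=\lg\frac{q(s)}{q_z(s)}=\lg\frac{n+\theta}{n+\phi_s(\theta)}. \label{eps}
\end{align}
By \eqref{fprop}, $q_z$ is a probability distribution, and $f_{s^T}(z_0)/z_0=\prod_tq_{z_{t-1}}(s_t)$. We have therefore proved the following.

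\begin{lemma}\label{lem1}
If $z_0=K$, every data sequence satisfies
\begin{align}
r_bJ\le\sum_{t=1}^T\left(\lg\frac1{q(s_t)}+\varepsilon(s_t,z_{t-1})\right). \label{path}
\end{align}
For an arbitrary $z_0\in[K,bK)$, the two sides differ by at most $2r_b$.
\end{lemma}

The derivation remains valid if a different table, with the same $N$, is used at each time.

The point of \eqref{path} is that $z_{t-1}$ is determined before $s_t$ is drawn. Since $Nf_s(x/N)$ is an integer not exceeding $x$ for each state $x$, the recursion preserves the finite set $\mathcal Z=\{x/N: x=KN,\dots,bKN-1\}$. For an i.i.d.\ source it is a Markov chain on $\mathcal Z$. Let $Q$ be any stationary distribution of this chain, and draw $z_0$ from $Q$ independently of the data. Lemma \ref{lem1} then shows that $L$ exists and that
\begin{align}
L&=H(p)+D(p\|q)+\sum_zQ(z)\sum_sp(s)\varepsilon(s,z) \label{L1}\\
&=H(p)+\sum_zQ(z)D(p\|q_z). \label{L2}
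\end{align}

\begin{remark}
Eq.~\eqref{L2} is an exact counterpart of the approximation in \cite{duda2013}. Its weight $Q$ is not the stationary distribution of the encoder state.
\end{remark}

\section{Worst-case average code length}

\subsection{Upper bound on the average code length}

Let $\kappa=\kappa(p,q)$. For every $z=n+\theta\in[K,bK)$,
\begin{align}
\sum_sp(s)\varepsilon(s,z)
&=\lg\left(1+\frac\theta n\right)-\sum_sp(s)\lg\left(1+\frac{\phi_s(\theta)}n\right)\nonumber\\
&\le^{*1}\lg\left(1+\frac\theta n\right)-\sum_sp(s)\phi_s(\theta)\lg\left(1+\frac1n\right)\nonumber\\
&\le^{*2}\lg\left(1+\frac\theta n\right)-\max\{\theta-\kappa,0\}\lg\left(1+\frac1n\right)\nonumber\\
&\le^{*3}\Psi_K(\kappa). \label{onestep}
\end{align}
The marked steps are justified as follows.
\begin{description}
\item[$\le^{*1}$:] The function $\lg(1+\phi/n)$ is concave in $\phi\in[0,1]$.
\item[$\le^{*2}$:] The difference $\theta-\sum_sp(s)\phi_s(\theta)$ is piecewise linear in $\theta$. It equals $\sum_{\hat s\prec s}(q(\hat s)-p(\hat s))$ at the break point $d_s/N$ and vanishes at $\theta=1$. Hence it is at most $\kappa$.
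\item[$\le^{*3}$:] For $0\le c\le\theta\le1$, the derivative of $\ln(1+\theta h)-c\ln(1+h)$ in $h\ge0$ is $\theta/(1+\theta h)-c/(1+h)\ge0$. So $n$ may be replaced by $K$. Moreover, any $\theta<\kappa$ gives a smaller value than $\theta=\kappa$.
\end{description}

The same estimate applies conditionally on $s^{t-1}$ to a source with memory. Given $s^{t-1}$, the variable $\varepsilon(s_t,z_{t-1})$ lies in a known interval of length at most $\lg(1+1/K)$. By the Azuma--Hoeffding inequality \cite{McDiarmid}, a sum of $T$ martingale differences with conditional ranges of length at most $c$ exceeds $y\ge0$ with probability at most $\exp(-2y^2/(Tc^2))$. Combining these facts with \eqref{path}, we obtain the first result.

\begin{theorem}\label{th1}
{\rm(a)} For every i.i.d.\ source, every table and every $T$,
\begin{align}
L_T\le H(p)+D(p\|q)+\Psi_K(\kappa(p,q))+\frac{r_a}{T}. \label{new}
\end{align}
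{\rm(b)} Let $s^T$ have an arbitrary distribution, and let $p_t$ be the conditional distribution of $s_t$ given $s^{t-1}$. With $N,K,b$ fixed, let the table at time $t$ be any function of $s^{t-1}$, with relative frequencies $q_t$. Put
\begin{align*}
\Lambda=r_a+\sum_{t=1}^T\left(\lg\frac1{q_t(s_t)}+\Psi_K(\kappa(p_t,q_t))\right).
\end{align*}
Then $\E[l(s^T)]\le\E[\Lambda]$. For $0<\delta<1$, with probability at least $1-\delta$,
\begin{align*}
l(s^T)\le\Lambda+\sqrt{\frac T2\ln\frac1\delta}\;\lg\left(1+\frac1K\right).
\end{align*}
\end{theorem}

We next evaluate $\Psi_K$. Put $a_K=K\ln(1+1/K)$. The concave function $\lg(1+\theta/K)-\theta\lg(1+1/K)$ attains its maximum at $\theta_K=K/a_K-K\in(0,1)$. Hence
\begin{align}
\sigma_K&:=\Psi_K(0)=(a_K-1-\ln a_K)\lg e, \label{sigma}\\
\Psi_K(\kappa)&=\begin{cases}\sigma_K+\kappa\lg(1+1/K)&\text{if }\kappa\le\theta_K,\\ \lg(1+\kappa/K)&\text{if }\kappa\ge\theta_K.\end{cases}\nonumber
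\end{align}
That concave function vanishes at $0$ and $1$, and its second derivative is at least $-(\lg e)/K^2$. Therefore
\begin{align*}
\sigma_K\le\frac{\lg e}{8K^2},
\end{align*}
and \eqref{sigma} shows that the ratio of the two sides tends to one as $K\to\infty$. From \eqref{Psi}, we also have $\Psi_K(\kappa)\le\lg(1+1/K)<(\lg e)/K$ for all $\kappa$. Some values are listed below. The last column corresponds to the parameters $(r_a,r_b,R)=(64,32,16)$ of \cite{Townsend}.

\begin{center}
\begin{tabular}{c|cccc}
$K$&$2$&$4$&$16$&$2^{16}$\\\hline
$(\lg e)/K$&$0.721$&$0.361$&$0.0902$&$2.2\times10^{-5}$\\
$\sigma_K$&$0.0296$&$0.00897$&$0.000663$&$4.2\times10^{-11}$
\end{tabular}
\end{center}

\begin{remark}\label{sort}
If $p(s)/q(s)$ is nonincreasing along $\prec$, the partial sums of $q-p$ first decrease and then increase to zero. So $\kappa(p,q)=0$, and the loss is at most $\sigma_K$ however far $q$ is from $p$.

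For an arbitrary order, Pinsker's inequality gives $\kappa\le\sqrt{D(p\|q)/(2\lg e)}$. Since $\Psi_K(\kappa)\le\sigma_K+\kappa(\lg e)/K$, it follows that
\begin{align*}
L\le H(p)+\left(\sqrt{D(p\|q)}+\frac1K\sqrt{\frac{\lg e}8}\right)^2.
\end{align*}
\end{remark}

\subsection{Tightness of the upper bound}

We now construct tables for which the forward recursion has a fixed point. Fix $K$, $b$, $\kappa\in[0,1)$ and $\theta^*\in(\kappa,1)$. Take an alphabet of size $m=b^k$, and put
\begin{align*}
a=\left\lfloor\frac{N(K+\theta^*)}{mK(K+1)}\right\rfloor,\qquad z=K+\theta=\frac{mK(K+1)a}{N}.
\end{align*}
As $R\to\infty$, we have $\theta\to\theta^*$. So for large $R$ we have $z\in\mathcal Z$ and $0<\theta<1$, and the latter means $mKa<N<m(K+1)a$.

Hence $N$ can be split into $m$ frequencies as follows. A first group of symbols has $N_s=Ka$. It is followed by one symbol with $Ka\le N_s\le(K+1)a$, and then by a last group with $N_s=(K+1)a$.

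The numbers $\phi_s^*=K(K+1)a/N_s-K$ equal $1$ on the first group, lie in $[0,1]$ for the middle symbol, and vanish on the last group. They also satisfy $\sum_sq(s)\phi_s^*=\theta$. Thus $\phi_s(\theta)=\phi_s^*$, and
\begin{align*}
f_s(z)=\frac{K(K+1)a}{N}=\frac z{b^k}\qquad\text{for every }s.
\end{align*}
The point mass at $z$ is therefore stationary for every source.

Every $q(s)$ is at most $2/m$. So the first group has $q$-probability $\theta_1=\theta-O(1/m)$, which exceeds $\kappa$ for large $k$ and $R$. Define $p(s)=(1-\kappa/\theta_1)q(s)$ on the first group and $p(s)=(1+\kappa/(1-\theta_1))q(s)$ elsewhere. Then $\kappa(p,q)=\kappa$, and \eqref{L1} gives
\begin{align*}
L-H(p)-D(p\|q)=\lg\left(1+\frac\theta K\right)-(\theta-\kappa)\lg\left(1+\frac1K\right)+O\left(\frac1m\right).
\end{align*}
Let $R\to\infty$, then $k\to\infty$, and take the supremum over $\theta^*$. Together with Theorem \ref{th1}, this proves the following.

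\begin{theorem}\label{th2}
Fix $K$, $r_b$ and $\kappa\in[0,1)$. Over all finite alphabets, all $R$ (with $r_a=r_b+R+\lg K$), and all tables and i.i.d.\ sources with $\kappa(p,q)=\kappa$,
\begin{align*}
\sup\,\bigl[L-H(p)-D(p\|q)\bigr]=\Psi_K(\kappa).
\end{align*}
Under the restriction $p=q$, the supremum of $L-H(p)$ is $\sigma_K$.
\end{theorem}

\begin{remark}
In this construction, a sequence of symbols from the last group loses $\lg(1+\theta/K)$ bits per symbol, and $\theta$ can be close to one. So no estimate valid for every individual sequence can improve the order $1/K$ of \eqref{old}.
\end{remark}

\section{Stream rANS for a fixed source}

We call $p$ \emph{generic} if it satisfies the following two conditions.
\begin{enumerate}[1.]
\item Some $m-1$ of its probabilities are algebraically independent over $\mathbb Q$.
\item There are a symbol $s_*$ and constants $c,\nu>0$ such that $|\ell\lg p(s_*)+k|\ge c\ell^{-\nu}$ for all integers $\ell\ge1$ and $k$.
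\end{enumerate}
Condition 1 fails only on countably many hypersurfaces, and condition 2 holds almost everywhere with $\nu=2$ by the Borel--Cantelli lemma. So Lebesgue-almost every $p$ is generic.

In this section we fix a generic $p$, the order $\prec$ and $r_b$, and let $K\to\infty$. The integers $R$ and $N_s$ may vary with $K$ in any way such that
\begin{align}
q(s)=p(s)+O(1/K). \label{close}
\end{align}
Ordinary rounding achieves this if $N\ge K$. Implied constants may depend on $p$, $r_b$ and the constant in \eqref{close}, but not on $K$, $N$, $Q$ or the word length $t$.

\subsection{Stationary distribution of the forward recursion}

To evaluate \eqref{L1}, we need the limit of $Q$. Parts A--D show that $\lfloor z\rfloor$ cannot concentrate on a small set. Part E uses this to transfer an equidistribution property from a uniform initial point to $Q$. A similar plan is familiar for random walks in balanced random environments \cite{Lawler}.

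\medskip\noindent\textbf{A. Definition of almost commuting points}\\
Put $F_w=f_w/p(w)$ and $\delta_w(\lambda)=\log_b(F_w(\lambda)/\lambda)$. By \eqref{f}, \eqref{fprop} and \eqref{close}, words of length $t\le K$ satisfy
\begin{align}
\sum_sp(s)F_{ws}=F_w,\qquad \delta_w=O(t/K). \label{mart}
\end{align}
In particular, $F_w(z)=z+O(t)$ and $F_w(z)=\Theta(K)$ for $z\in[K,bK)$.

Let $w$ be a word of length $t$ drawn from the source, and let $w'$ be a uniformly random rearrangement of $w$. Then $w'$ has the same distribution as $w$, and $p(w')=p(w)$. Define
\begin{align*}
\mathcal C_t=\bigl\{z\in\mathcal Z:\ \E|F_w(z)-F_{w'}(z)|\le t^{-m-1}\bigr\}.
\end{align*}
Note that $\mathcal C_1=\mathcal Z$.

\medskip\noindent\textbf{B. Probability outside $\mathcal C_t$}

\begin{lemma}\label{lem2}
For $1\le t\le K$, we have $\sum_nQ\bigl([n,n+1)\setminus\mathcal C_t\bigr)^2=O(t^{2m+5}/K)$.
\end{lemma}

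\begin{proof}
For a distribution $P$ on $\mathcal Z$, let $G_P(y)=\sum_zP(z)(\frac12-\{y-\log_bz\})$. This function has period one and mean zero. Integrating products of sawtooth functions, we find that its $L^2[0,1]$ norm satisfies
\begin{align}
\|G_P\|^2=\frac1{12}-\frac12\sum_{z,z'}P(z)P(z')\rho(1-\rho),\qquad\rho=\{\log_b(z'/z)\}. \label{energy}
\end{align}

Let $Q_w$ be the image of $Q$ under the recursion driven by $w$. Since $f_w$ is nondecreasing and commutes with multiplication by $b$, it changes the arc length $\rho$ into
\begin{align*}
\rho_w=\log_b\frac{f_w(b^\rho z)}{f_w(z)}=\rho+\delta_w(z')-\delta_w(z)\in[0,1].
\end{align*}
The value $\rho_w=1$ may be used in \eqref{energy}, because $\rho(1-\rho)$ vanishes at both ends. From \eqref{mart}, $\E[b^{\delta_w(z)}]=1$, and so $\E[\delta_w(z)]=O(t^2/K^2)$. Stationarity gives $\E[G_{Q_w}]=G_Q$. Hence
\begin{align}
\E\|G_{Q_w}-G_Q\|^2&=\E\|G_{Q_w}\|^2-\|G_Q\|^2\nonumber\\
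&=\frac12\sum_{z,z'}Q(z)Q(z')\,\E\bigl[(2\rho-1)(\rho_w-\rho)+(\rho_w-\rho)^2\bigr]\nonumber\\
&=O(t^2/K^2). \label{small}
\end{align}

Extend $Q$ to the points $\lambda=b^jz$, $j\in\mathbb Z$, by $Q(b^jz)=Q(z)$, and put
\begin{align*}
\Delta(y)=\sum_\lambda Q(\lambda)\bigl(\mathbf 1[\log_bf_w(\lambda)\le y]-\mathbf 1[\log_bf_{w'}(\lambda)\le y]\bigr).
\end{align*}
This periodic step function has the same jumps as $G_{Q_w}-G_{Q_{w'}}$, so the two differ by a constant. Its mean is $\sum_zQ(z)(\delta_{w'}(z)-\delta_w(z))=O(t/K)$. Thus \eqref{small} yields $\E\|\Delta\|^2=O(t^2/K^2)$.

For each $y$, the two sets of $\lambda$ selected by the indicators are lower sets, and so one contains the other. Hence all nonzero terms of $\Delta(y)$ have the same sign. Let $\Delta_n(y)$ be the sum of the absolute values of the terms with $\lambda\in[n,n+1)$, where $K\le n<bK$. Then $|\Delta(y)|=\sum_n\sum_{j\in\mathbb Z}\Delta_n(y+j)$, and so
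\begin{align*}
\|\Delta\|^2\ge\sum_n\int_{\mathbb R}\Delta_n(y)^2\,dy.
\end{align*}

Each $\Delta_n$ is supported in an interval of length $O(t/K)$. For some constant $c_1>0$,
\begin{align*}
\E\int_{\mathbb R}\Delta_n\,dy=\sum_{z\in[n,n+1)}Q(z)\,\E\left|\log_b\frac{F_w(z)}{F_{w'}(z)}\right|\ge\frac{c_1}{Kt^{m+1}}\,Q\bigl([n,n+1)\setminus\mathcal C_t\bigr).
\end{align*}
By the Cauchy--Schwarz inequality, $Q([n,n+1)\setminus\mathcal C_t)^2\le O(Kt^{2m+3})\,\E\int\Delta_n^2\,dy$. Summing over $n$ proves the lemma.
\end{proof}

\noindent\textbf{C. Sparseness of $\mathcal C_t$}

\begin{lemma}\label{lem3}
For each $A\ge3$ there is a $t_0$ such that, for $t\ge t_0$, no two points $z,z'\in\mathcal C_t\cup\{0\}$ satisfy $t^2\le z'-z\le t^A$.
\end{lemma}

\begin{proof}
Suppose that such points exist for a large $t$. Then $t^2\le bK$, and so $t\le K$. Constants in this proof may depend on $A$. We construct an almost geometric progression of almost integers, and then rule it out by the classical device of taking high-order differences.

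\emph{Step 1: a harmonic approximation.}
The \emph{type} of a word is its vector $\bm a$ of symbol counts. Let $|\bm a|$ be the sum of the entries, and let $\bm e_s$ be the unit vector of $s$. Call a function $h$ of types \emph{harmonic} if $h(\bm a)=\sum_sp(s)h(\bm a+\bm e_s)$ wherever both sides are defined.

For $z\in\mathcal C_t$ and $|\bm a|=t$, let $h_z(\bm a)$ be the mean of $F_w(z)$ over the words of type $\bm a$. Extend $h_z$ to $|\bm a|<t$ by harmonicity, and put $h_0=0$. Then $h_z=z+O(t)$. Let $v$ be a prefix of any fixed length of the source word $w$. By \eqref{mart} and two applications of Jensen's inequality,
\begin{align}
\E|F_v(z)-h_z(\mathrm{type}\,v)|\le\E|F_w(z)-h_z(\mathrm{type}\,w)|\le t^{-m-1}. \label{approx}
\end{align}

\emph{Step 2: almost integers.}
Put $\epsilon=1/(4\nu+4)$ and fix an integer $r>A/\epsilon$. By van der Waerden's theorem \cite{vdW}, there is an $I$ such that every coloring of $\{0,\dots,I\}$ with $m^2$ colors contains a monochromatic arithmetic progression of $r+1$ terms. By Dirichlet's approximation theorem, there are integers $1\le\ell\le t^\epsilon$ and $k$ with
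\begin{align*}
\beta:=b^kp(s_*)^\ell=1+O(t^{-\epsilon}).
\end{align*}
Let $\bm a_0$ have entries $\lfloor tp(s)/4\rfloor$, and let $\bm a_i=\bm a_0+i\ell\bm e_{s_*}$ for $0\le i\le I$. Choose an integer $k_0$ such that $\alpha:=b^{k_0}\prod_sp(s)^{\lfloor tp(s)/4\rfloor}$ lies in $[b,b^2)$.

A source word of length $j$ has a given type $\bm a$, $|\bm a|=j$, with probability at least $(j+1)^{-m}2^{-jD(\bm a/j\|p)}$ \cite[Theorem 11.1.4]{CT}. For $\bm a=\bm a_i$ the exponent is $O(t^{2\epsilon-1})$, so this probability is $\Omega(t^{-m})$. Applying \eqref{approx} at length $|\bm a_i|+1$, we find a word $v$ of type $\bm a_i$ such that
\begin{align*}
F_{vs}(z)=h_z(\bm a_i+\bm e_s)+O(1/t)\qquad\text{for all }s.
\end{align*}

The number $\lambda=b^{k_0+ik}f_v(z)=\alpha\beta^iF_v(z)$ is at least $K$ for large $t$. So $\lambda=b^j(n+\theta)$ with $j\ge0$. Since $m\ge2$, some symbol $s$ has $\phi_s(\theta)\in\{0,1\}$, and then $f_s(\lambda)/q(s)$ is an integer. As $f_s(\lambda)=\alpha\beta^ip(s)F_{vs}(z)$, we obtain
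\begin{align}
\alpha\beta^i\frac{p(s)}{q(s)}h_z(\bm a_i+\bm e_s)\in\mathbb Z+O(1/t). \label{int}
\end{align}
This is trivially true for $z=0$, and it holds for $z'$ with some symbol $s'$.

Color $i$ by the pair $(s,s')$, and take a monochromatic progression $i_0,i_0+i_1,\dots,i_0+ri_1$. For its color $(s,s')$ and for $|\bm a|\le t/2$, define
\begin{align*}
\Phi(\bm a)=\alpha\beta^{i_0}\left[\frac{p(s')}{q(s')}h_{z'}(\bm a_{i_0}+\bm e_{s'}+\bm a)-\frac{p(s)}{q(s)}h_z(\bm a_{i_0}+\bm e_s+\bm a)\right].
\end{align*}
This function is harmonic, and by \eqref{close} it equals $\alpha\beta^{i_0}(z'-z+O(t))$. So $\Phi_0:=\Phi(\bm0)$ satisfies $1\le\Phi_0=O(t^A)$, and $|\Phi|\le2\Phi_0$.

From now on, write $\ell$ and $\beta$ for $i_1\ell$ and $\beta^{i_1}$, and put $\eta=\beta-1$. By condition 2 and \eqref{int},
\begin{align}
&\ell=O(t^\epsilon),\qquad|\eta|=O(t^{-\epsilon}),\qquad|\eta|=\Omega(t^{-\epsilon\nu}), \label{eta}\\
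&\beta^i\Phi(i\ell\bm e_{s_*})\in\mathbb Z+O(1/t)\qquad(0\le i\le r). \label{int2}
\end{align}

\emph{Step 3: differences.}
Let $V$ be the shift $Vh(\bm a)=h(\bm a+\bm e_{s_*})$. Let $\bm B$ be the type of $j$ source symbols. Given $\bm B$, the first of these symbols equals $s_*$ with probability $B_{s_*}/j$. So for harmonic $h$,
\begin{align*}
(V-1)h(\bm a)=\E\left[h(\bm a+\bm B)\left(\frac{B_{s_*}}{jp(s_*)}-1\right)\right].
\end{align*}
The absolute value of the right side is at most $(jp(s_*))^{-1/2}\max|h|$, and $(V-1)h$ is again harmonic. Iterating with $j=\lfloor t/(4r)\rfloor$, we get $(V-1)^i\Phi(\bm a)=O(\Phi_0t^{-i/2})$ for $i\le r$ and $|\bm a|\le t/4$. Since $V^\ell-1=(1+V+\dots+V^{\ell-1})(V-1)$, it follows that
\begin{align*}
(V^\ell-1)^i\Phi(\bm0)=O\bigl(\Phi_0(\ell/\sqrt t)^i\bigr).
\end{align*}

Now expand $\beta V^\ell-1=\eta+\beta(V^\ell-1)$. By \eqref{eta}, $\ell/(|\eta|\sqrt t)=O(t^{-1/4})$. Hence
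\begin{align*}
W_i:=(\beta V^\ell-1)^i\Phi(\bm0)=\eta^i\Phi_0\bigl(1+O(t^{-1/4})\bigr)\qquad(0\le i\le r).
\end{align*}
Take the least $i$ with $|\eta|^i\Phi_0\le1/3$. For large $t$ we have $1\le i\le r$, because $\Phi_0\ge1$ and $\epsilon r>A$. Then $|\eta|/4\le|W_i|\le1/2$, so the distance from $W_i$ to $\mathbb Z$ is $\Omega(t^{-1/4})$. But $W_i$ is a combination of the numbers in \eqref{int2} with bounded integer coefficients, so that distance is $O(1/t)$. This is a contradiction for large $t$.
\end{proof}

\noindent\textbf{D. Distribution of the integer part}

\begin{lemma}\label{lem4}
Let $g:\{K,\dots,bK-1\}\to[0,1]$ have arithmetic mean $\bar g$. For large $K$, we have $\sum_zQ(z)g(\lfloor z\rfloor)=O(\bar g^{1/4})$, uniformly in $g$.
\end{lemma}

\begin{proof}
Take $A=4m+16$, and let $t_1$ be the least power of two with $t_1^A\ge bK$. For large $K$ we have $t_0\le t_1\le\sqrt K$. Lemma \ref{lem3} with $z=0$ shows that $\mathcal C_{t_1}$ is empty. So $\mathcal Z$ is covered by the sets $\mathcal C_t\setminus\mathcal C_{2t}$ for $t=1,2,4,\dots,t_1/2$.

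For such a $t$, let $\mathcal N_t=\{\lfloor z\rfloor:z\in\mathcal C_t\}$. If $t\ge t_0$, Lemma \ref{lem3} shows that the points of $\mathcal C_t$ in any interval of length $t^A$ are within $t^2$ of each other. Since $t^A<bK$, this gives $|\mathcal N_t|=O(Kt^{2-A})$. The same estimate is trivial for $t<t_0$. Hence
\begin{align*}
\sum_{n\in\mathcal N_t}g(n)^2\le\min\{|\mathcal N_t|,\,bK\bar g\}=O\bigl(Kt^{1-A/2}\bar g^{1/2}\bigr).
\end{align*}
By Lemma \ref{lem2} at length $2t$ and the Cauchy--Schwarz inequality, the set $\mathcal C_t\setminus\mathcal C_{2t}$ contributes $O(t^{m+3-A/4}\bar g^{1/4})=O(\bar g^{1/4}/t)$. Summing over $t$ completes the proof.
\end{proof}

\noindent\textbf{E. Limit distribution}

\begin{lemma}\label{lem5}
Let $z$ have distribution $Q$. As $K\to\infty$, the pair $\tau=\log_b(z/K)$, $\theta=\{z\}$ converges in law to the uniform distribution on the unit square.
\end{lemma}

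\begin{proof}
It suffices to show that $\chi(z)=\exp(2\pi\mathrm i(h'\tau+h\theta))$ has mean $o(1)$ for each integer pair $(h',h)\ne(0,0)$. Constants may depend on this pair.

If $h=0$, stationarity gives
\begin{align}
\E_Q[\chi]=\E_Q[\chi]\sum_sp(s)\exp\bigl(2\pi\mathrm ih'\log_bp(s)\bigr)+o(1). \label{rot}
\end{align}
The sum differs from one because $\log_bp(s_*)$ is irrational. So $\E_Q[\chi]\to0$.

Let $h\ne0$. Extend $\chi$ to $(0,\infty)$ by $\chi(b\lambda)=\chi(\lambda)$. The extension is continuous because $K$ is an integer, and it is $O(K)$-Lipschitz in $\ln\lambda$. For a fixed $t$, define
\begin{align*}
S(z)=\frac1t\sum_{j=1}^t\E\bigl[\chi(f_{s^j}(z))\bigr],\qquad z\in[K,bK).
\end{align*}
Then $\E_Q[\chi]=\E_Q[S]$. Monotonicity and \eqref{mart} give $\E|F_{s^j}(z)-F_{s^j}(z')|=|z-z'|$. Since $F_{s^j}=\Theta(K)$, we get $|S(z)-S(z')|=O(|z-z'|)$ for $K\ge t$, with a constant independent of $t$.

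Fix $\theta_0\in[0,1)$ and a word $s^t$. Start the recursion at $z_0=n+\theta_0$, where $n$ is uniform on $\{K,\dots,bK-1\}$. We claim that the fractional parts $\theta_j=\{z_j\}$, $1\le j\le t$, are asymptotically independent and uniform.

Write $z_j=b^{k_j}f_{s^j}(z_0)$. Each $k_j$ is bounded as $K\to\infty$, is monotone in $n$, and takes at most two values. So the range of $n$ splits into at most $t+1$ intervals on which all $k_j$ are constant. On such an interval, the relation $f_s(z)=q(s)(z+\phi_s(\theta)-\theta)$ gives
\begin{align}
\theta_j\equiv\gamma_jn+\psi_j(\theta_1,\dots,\theta_{j-1})\pmod1,\qquad\gamma_j=b^{k_j}q(s_1)\cdots q(s_j). \label{tri}
\end{align}
The functions $\psi_j$ are continuous on the torus, because $\phi_s(\theta)-\theta$ vanishes at $0$ and $1$. For fixed $k_1,\dots,k_t$, they converge uniformly as $q\to p$.

The limit of $\gamma_j$ is a rational polynomial of degree exactly $j$ in the $m-1$ probabilities of condition 1. So every nontrivial integer combination of $\gamma_1,\dots,\gamma_t$ has an irrational limit, and its exponential sums over intervals of $n$ stay bounded. By Weyl's criterion, $(\gamma_1n,\dots,\gamma_tn)$ is asymptotically uniform modulo one on each of the intervals whose length tends to infinity. The other intervals are negligible. The triangular map \eqref{tri} preserves the uniform distribution on the torus, and the claim follows.

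For the fixed word, $\log_b(z_j/z_{j'})$ converges modulo one to a constant, uniformly in $n$. By the claim, the mean of $\chi(z_j)\overline{\chi(z_{j'})}$ over $n$ therefore tends to zero for $j\ne j'$. Averaging over words and using Jensen's inequality, we see that the mean of $|S(n+\theta_0)|$ over $n$ is at most $t^{-1/2}+o(1)$.

Finally, take $t=M^4$ for an integer $M$, and put $g(n)=\sup_{0\le\theta<1}|S(n+\theta)|$. The Lipschitz bound gives
\begin{align*}
g(n)\le O(1/M)+\sum_{i=0}^{M-1}|S(n+i/M)|.
\end{align*}
Hence $\limsup_K\bar g=O(1/M)$. By Lemma \ref{lem4}, $\limsup_K|\E_Q[\chi]|=O(M^{-1/4})$, and $M$ is arbitrary.
\end{proof}

\subsection{Average code length for a fixed source}

Expanding $\varepsilon(s,z)=-\lg(1+(\phi_s(\theta)-\theta)/z)$ with $z=Kb^\tau$, we have
\begin{align*}
\sum_sp(s)\varepsilon(s,z)={}&\frac{\lg e}{Kb^\tau}\sum_s\bigl(q(s)-p(s)\bigr)\phi_s(\theta)\\
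&+\frac{\lg e}{2K^2b^{2\tau}}\sum_sq(s)\bigl(\phi_s(\theta)-\theta\bigr)^2+O(K^{-3}).
\end{align*}
The numbers $K(q(s)-p(s))$ are bounded, and the functions $\phi_s$ converge uniformly. By Lemma \ref{lem5}, the average over $Q$ can thus be replaced by the integral over the unit square, with error $o(K^{-2})$. The required integrals are
\begin{align*}
&\int_0^1b^{-j\tau}d\tau=\frac{(1-b^{-j})\lg e}{jr_b},\qquad\int_0^1\phi_s\,d\theta=1-\frac{d_s+N_s/2}N,\\
&\int_0^1\sum_sq(s)(\phi_s-\theta)^2d\theta=\int_0^1\Bigl[\theta(1-\theta)-\sum_sq(s)\phi_s(1-\phi_s)\Bigr]d\theta=\frac{1-\sum_sq(s)^2}6.
\end{align*}
Substitution into \eqref{L1} gives the following expansion.

\begin{theorem}\label{th3}
Fix a generic i.i.d.\ source $p$, an order $\prec$ and $r_b$. Let $K\to\infty$, with any $R$ and $N_s$ such that $q=p+O(1/K)$. Then
\begin{align*}
L={}&H(p)+D(p\|q)+\frac{(\lg e)^2(1-2^{-r_b})}{r_bK}\sum_s\bigl(p(s)-q(s)\bigr)\frac{d_s+N_s/2}N\\
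&+\frac{(\lg e)^2(1-4^{-r_b})}{24\,r_bK^2}\Bigl(1-\sum_sp(s)^2\Bigr)+o(K^{-2}).
\end{align*}
\end{theorem}

\begin{remark}
If $q=p+o(1/K)$, the redundancy $L-H(p)$ is asymptotic to the last explicit term. For large $r_b$ this term decreases like $1/r_b$, whereas the worst-case value $\sigma_K$ does not depend on $r_b$.
\end{remark}

\section{Choice of the frequency precision}

Since $KN=2^{r_a-r_b}$, a larger $R$ improves $q$ at the expense of $K$. Fix $m$ and $r_b$, and define
\begin{align*}
\mathcal R(N,K)=\sup_p\,\min_{\text{tables}}\,\bigl[L-H(p)\bigr],\qquad N>m,
\end{align*}
where $p$ ranges over the i.i.d.\ sources on $m$ symbols.

We can choose $N_s\ge(N-m)p(s)$ for all $s$, because $\sum_s\lceil(N-m)p(s)\rceil\le N$. Then $D(p\|q)\le\lg(N/(N-m))$, and Remark \ref{sort} bounds the remaining loss by $\sigma_K$.

In the other direction, \eqref{eps} gives $q_z(s)\ge q(s)/2\ge1/(2N)$ for all $s$, and hence $q_z(s)\le1-1/(2N)$. By \eqref{L2}, $L\ge1/(2N)$ for every source and table. Letting $H(p)\to0$, we obtain $\mathcal R(N,K)\ge1/(2N)$.

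We next fix a generic $p$ and show that $K^2(L-H(p))$ is bounded away from zero over all $K$, $N$ and tables. Suppose that it tends to zero along a sequence. By \eqref{L2} and Pinsker's inequality,
\begin{align}
K^2\,\E_Q\bigl[(q_z(s)-p(s))^2\bigr]\to0\qquad\text{for each }s. \label{contra}
\end{align}
Passing to a subsequence, we may assume that the order is fixed, that $q$ converges, and that $K$ either tends to infinity or is constant.

Suppose that $K\to\infty$. Since
\begin{align*}
Kq_z(s)=Kq(s)+b^{-\tau}q(s)\bigl(\phi_s(\theta)-\theta\bigr),
\end{align*}
relation \eqref{contra} implies \eqref{close}. By Lemma \ref{lem5}, the variance of $Kq_z(s)$ then has a positive limit. This contradicts \eqref{contra}.

Suppose that $K$ is constant. By \eqref{contra}, $q_z(s)\to p(s)$ in probability. So \eqref{rot} holds again, and $\tau$ is asymptotically uniform. On $[K,bK]$, the function
\begin{align*}
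f_s(n+\theta)=q(s)n+\min\bigl\{q(s),\max\{0,\theta-d_s/N\}\bigr\}
\end{align*}
converges uniformly to a continuous piecewise linear function whose slopes are $0$ or $1$. But \eqref{contra} forces the limit to be $p(s)z$, which is impossible since $0<p(s)<1$.

Combining these bounds, we obtain the last result.

\begin{theorem}\label{th4}
For every $m\ge2$ and $r_b\ge1$, there is a $c>0$ such that, for all $K$ and all $N>m$,
\begin{align*}
c\left(\frac1N+\frac1{K^2}\right)\le\mathcal R(N,K)\le\lg\frac N{N-m}+\frac{\lg e}{8K^2}.
\end{align*}
Hence, as $r_a\to\infty$ with $m$ and $r_b$ fixed, the minimum of $\mathcal R(N,K)$ over $R$ is $\Theta(2^{-2(r_a-r_b)/3})$. This order is attained if and only if $R=\frac23(r_a-r_b)+O(1)$.
\end{theorem}

\section{Conclusions}

We expressed the code length of the stream rANS through a forward recursion, and used it to replace the loss $(\lg e)/K$ in \eqref{old} by the exact worst-case value $\Psi_K(\kappa)$. We also obtained the second-order term for generic memoryless sources, and the order-optimal division of the register for a fixed alphabet and digit size.

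The sources in Theorem \ref{th2} have large alphabets, and the exact worst case for a fixed alphabet size is not determined here. Theorem \ref{th3} gives no rate for its error term, and it covers neither rational sources nor a fixed mismatch $q\ne p$ as $K\to\infty$. Theorem \ref{th1} remains valid in all these cases.

\begin{thebibliography}{99}
\bibitem{duda2009} J.~Duda, ``Asymmetric numeral systems,'' arXiv:0902.0271, 2009.
\bibitem{duda2013} J.~Duda, ``Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding,'' arXiv:1311.2540, 2013.
\bibitem{YI2024} H.~Yamamoto and K.~Iwata, ``Encoding and decoding algorithms of ANS variants and evaluation of their average code lengths,'' arXiv:2408.07322, 2024.
\bibitem{Townsend} J.~Townsend, ``A tutorial on the range variant of asymmetric numeral systems,'' arXiv:2001.09186, 2020.
\bibitem{Kosolobov} D.~Kosolobov, ``Efficiency of ANS entropy encoders,'' arXiv:2201.02514, 2022.
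\bibitem{YI2026} H.~Yamamoto and K.~Iwata, ``Asymmetric encoding-decoding schemes for lossless data compression,'' arXiv:2601.10991, 2026.
\bibitem{SDB} R.~S.~Steiner, M.~De Vita, and E.~Bezati, ``Optimal tables for asymmetric numeral systems,'' arXiv:2504.18541, 2025.
\bibitem{Siegmund} D.~Siegmund, ``The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes,'' Ann.\ Probab., vol.~4, pp.~914--924, 1976.
\bibitem{HV} P.~G.~Howard and J.~S.~Vitter, ``Analysis of arithmetic coding for data compression,'' Inf.\ Process.\ Manage., vol.~28, no.~6, pp.~749--763, 1992.
\bibitem{SM} L.~Stuiver and A.~Moffat, ``Piecewise integer mapping for arithmetic coding,'' Proc.\ IEEE Data Compression Conference, 1998.
\bibitem{Gallager} R.~G.~Gallager, ``Variations on a theme by Huffman,'' IEEE Trans.\ Inf.\ Theory, vol.~24, no.~6, pp.~668--674, 1978.
\bibitem{McDiarmid} C.~McDiarmid, ``On the method of bounded differences,'' Surveys in Combinatorics, Cambridge University Press, pp.~148--188, 1989.
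\bibitem{Lawler} G.~F.~Lawler, ``Weak convergence of a random walk in a random environment,'' Comm.\ Math.\ Phys., vol.~87, pp.~81--87, 1982.
\bibitem{vdW} B.~L.~van der Waerden, ``Beweis einer Baudetschen Vermutung,'' Nieuw Arch.\ Wisk., vol.~15, pp.~212--216, 1927.
\bibitem{CT} T.~M.~Cover and J.~A.~Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.
\end{thebibliography}

\end{document}
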